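# Did I Hear That Right? Mishearing, limited earshot, and how gossip can police itself

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect reciprocity runs on reports, and reporters need a reason to be honest. Odouard and Price supplied one: every speaker may be judged by an observer, who may be judged in turn. Their observers, however, perceive the whole chain of judgments without error. We ask whether gossip can police itself when each observer perceives only the last $W$ items of the chain. With exact hearing and finite $W$ it cannot, by a known unraveling argument. We show that mishearing reverses this conclusion.

Suppose that $W\ge3$, that words are independently misspoken and misheard as uniformly random words at any rates strictly between 0 and 1, and that statements come with irrelevant random details, perceived with the same noise. Suppose also that impressions of the original event have a finite, full-support distribution. Then a reporting rule can be sustained in strict equilibrium if and only if it treats alike any two impressions that give the same forecast of the first observer's impression. An incorruptible judge in that observer's place would face the same condition. The language depends on the parameters, but from the fifth speaker on everyone follows one two-bit rule. In the prisoner's dilemma with legible tags, cooperation is stable under the inequality of Odouard and Price, corrected only for the accuracy with which actions are seen.

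## Highlights

- With limited earshot, errors of speech alone cannot stabilize gossip. Adding errors of hearing can.
- Under the assumptions above, we characterize the reports that a chain of self-interested observers can strictly enforce.
- An observer's verdict can be kept honest by someone who never perceives the evidence it was checked against.
- The cost of deviating is bounded away from zero along the entire chain.

## 1 Introduction

Strangers can be induced to cooperate if their conduct affects their reputations (Kandori, 1992; Nowak and Sigmund, 1998). Someone has to report that conduct, and the report affects the reputation of its subject rather than that of its author. Nothing in the basic mechanism favors an honest reporter over a careless one.

Odouard and Price (2022) close this gap with *meta-signaling*. Each report may be observed and judged, as may each judgment. Nobody knows that she is the last to speak, so everyone has a strict reason to conform.

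This solution asks a great deal of observers. To know whether the tenth speaker judged correctly, one must know whether the ninth did, and so on back to the original act. Under their norm, the correct verdict is the parity of everything that came before. Henrich (2004) objected that recursive punishment requires agents to track an unbounded chain, and the same objection applies here. So we ask:

> *Which reports can a chain of self-interested observers keep honest, if each perceives only the last few items of the chain, and nobody can be sure what anyone else heard?*

Our answer is Theorem 1. For finite, full-support impressions and independent uniform errors, the chain can enforce every report that a committed judge with the first observer's information could enforce, provided that

1. **observers perceive at least three items;**
2. **words are sometimes misspoken and sometimes misheard,** at any rates strictly between 0 and 1; and
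3. **statements come with incidental details,** which are random, irrelevant to payoffs, and perceived no better than words.

Mishearing is essential: without it, no finite earshot suffices. An observer who may have misheard is more confident of what she heard when it fits her other evidence. Her verdict on the speaker is therefore also a measure of her own confidence. The next observer can test that confidence without perceiving the other evidence.

Section 2 gives background. Section 3 defines the chain and shows two ways for it to fail. Section 4 proves the main theorem, and Section 5 applies it to cooperation. Section 6 discusses scope and limitations.

## 2 Background

### 2.1 Reputations need reporters...

Stable cooperative norms, including stern judging, are well understood when reputations are assigned faithfully and publicly (Ohtsuki and Iwasa, 2006; Pacheco et al., 2006). Many break down when observation is private and noisy (Hilbe et al., 2018). Gossip can restore agreement (Kawakatsu et al., 2024), but in that account its transmission follows a prescribed process.

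Peer prediction makes honesty a choice, and rewards it by scoring one person's report against another's information (Miller et al., 2005). We use that idea, with a mutual-information score (see Kong and Schoenebeck, 2019) and the quadratic score of Brier (1950). Peer prediction assumes that someone is committed to paying the scores. In our model the scorer is another speaker who needs incentives. McLean et al. (2023) obtain uniformly strict incentives under private monitoring, but their messages are public and remain in the common history.

### 2.2 ...and reporters need watching

Hurwicz (2008) proposed that guardians could guard one another. Rahman (2012) disciplines a monitor with a committed principal. Levine and Modica (2016) study unending rounds of audits, taking a signal of each auditor's compliance as given. Strulovici (2020) studies sequences of investigators whose reports are public and whose rewards can depend on all of them.

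Bounded observation creates a further obstacle. In sequential games where recent moves are seen exactly and older ones are forgotten, history-dependent behavior does not survive small private payoff shocks (Bhaskar, 1998; Bhaskar et al., 2013). Proposition 1 below is their argument in our setting.

Bhaskar and Thomas (2019) escape this obstacle with deliberately coarse, mechanically kept records, which make past events matter through beliefs. We owe them that principle. To our knowledge, it has not been shown that perception errors can sustain an unending chain of strategic reporters with bounded observation, nor which reports such a chain can sustain.

## 3 The chain: two ways to fail

### 3.1 The model

We first study one chain in isolation. Item 0 is an event. Speaker 1, the *witness*, reports on it. Each speaker $n\ge2$ is an *observer* who tags speaker $n-1$. Speaker $n$'s statement is item $n$.

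1. **Language.** A language specifies, for each position, a finite number of word slots and a finite vocabulary for each slot. It also specifies what each spoken sentence conveys: a report in a finite set $T$ for the witness, and a *good* or *bad* tag for an observer.
2. **Slips.** With probability $\delta$, an intended word is replaced by a uniform draw from its vocabulary.
3. **Details.** Each statement comes with finitely many details, their number fixed by the language. They are uniform on the circle $[0,1)$ and are drawn after the speaker chooses. One may think of accidents of timing or tone.
4. **Hearing.** Speaker $n$ knows her position and perceives the last $W$ items, or all of them if there are fewer. We call $W$ the *earshot*. With probability $\eta$, she perceives a fresh uniform draw in place of a word or detail, without noticing.
5. **Impressions.** If the event is within earshot, speaker $n$ receives an impression $y_n$ of it, from a finite set. The impressions have a given joint distribution.
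6. **Rewards.** A speaker's reward is the probability that the next speaker's spoken sentence tags her good.

Details, slips and hearing errors are independent of each other and of the impressions. In particular, different hearers err independently. Chains in a population end at random, independently of what is said, so for incentives we may treat them as infinite.

Write $\sigma=1-\delta$ and $\rho=1-\eta$. We code bits as $\pm1$. A slip then multiplies a bit by an independent sign of mean $\sigma$, and a hearing error multiplies it by one of mean $\rho$. Hats mark a speaker's perceptions.

### 3.2 Definitions

A speaker's *view* is everything she perceives. A *norm* assigns an intended sentence to every view.

A norm is **stable** if, when everyone else follows it, the prescribed sentence is the unique maximizer of reward at every view. This is the strict requirement that Odouard and Price use. It is **uniformly stable** if every other sentence loses at least some $\mu>0$, the same for all speakers and views.

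A *reporting rule* $\psi$ maps the witness's impressions to $T$. A norm *reports* $\psi$ if the witness always intends a sentence conveying $\psi(y_1)$.

Two of the witness's impressions have the same *type* if they give the same conditional distribution of $y_2$. The rule $\psi$ is **corroborable** if it depends only on the type.

### 3.3 Analysis

#### 3.3.1 Limited earshot with exact hearing: fail

**Proposition 1** (after Bhaskar, 1998, and Bhaskar et al., 2013). *If $\eta=0$ and $W<\infty$, no stable norm reports a nonconstant rule, whatever the language and the slip rate.*

*Proof.* Under a stable norm, a speaker's choice depends on her view only through the rewards of her available sentences. Every speaker $n>W$ chooses as a function of the last $W$ items.

Suppose that all such speakers use only the last $\ell\ge1$ items. Speaker $n$'s rewards are set by speaker $n+1$, so they depend only on the $\ell-1$ items before item $n$. Speaker $n$ knows these exactly, so she uses only them.

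By induction, speakers beyond $W$ ignore their views. Speaker $W$'s rewards are then independent of her view, so she ignores it too. Working backward, so does the witness. ∎

#### 3.3.2 Mishearing with the separator: fail

In Odouard and Price's norm, sentences are single bits. Let $x_0=+1$ if the actor conformed, and let $x_n$ be speaker $n$'s word. Their *separator* approves a speaker exactly when the observer would have said the same thing. Applied to what is heard, it tells speaker $n$ to say $\hat x_0\hat x_1\cdots\hat x_{n-1}$.

**Proposition 2.** *Let $W=\infty$ and $\delta,\eta\in(0,1)$, and let $x_0$ be perceived like any other bit. Then some speaker, at a view of positive probability, strictly prefers to disobey the separator.*

The proof is in Appendix A.1. Mishearing therefore calls for a new norm even when earshot is unlimited.

## 4 Both limitations at once

**Theorem 1.** *Let $\delta,\eta\in(0,1)$ and $3\le W\le\infty$, and suppose that $(y_1,y_2,y_3,y_4)$ has full support. The following are equivalent for a reporting rule $\psi$.*

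1. *$\psi$ is corroborable.*
2. *Some language has a stable norm that reports $\psi$.*
3. *Some language has a uniformly stable norm that reports $\psi$.*

*Given $\kappa\in(0,1)$, the language and norm in (3) can be chosen so that*

- *they are the same for every $W\ge3$, and nobody uses more than the last three items;*
- *all speakers $n\ge5$ follow one rule, which uses two items and produces two bits;*
- *the spoken report is $\psi(y_1)$ with probability $\sigma$, and otherwise uniform on $T$; and*
- *an observed witness is tagged good with probability at least $1-\kappa$.*

Since $W=\infty$ is included, the norm also resists deviants who listen further back than its followers do.

Clearly (3) implies (2). For (2) ⇒ (1), the reward of each of the witness's sentences depends on $y_1$ only through the conditional distribution of $y_2$. Impressions of the same type therefore have the same unique best sentence. This argument would apply equally if speaker 2 were committed to an arbitrary rule.

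The rest of this section proves (1) ⇒ (3). Table 1 shows the plan.

| Speaker | What she says | Why she conforms |
|---|---|---|
| 1, the witness | Her type | She is scored against the bettor's impression |
| 2, the bettor | How likely others are to hear what she heard | Her bet is settled by a quadratic score |
| 3, the settler | One bit, which pays that score on average | The next speaker computes the same bit |
| 4 and later | A verdict and a claim | The right verdict lets her make the safer claim |

**Table 1. The roles in the focal norm.**

### 4.1 The focal norm

Fix $K$ so that
$$g:=\rho^K\le\sigma\rho^3/8.$$
A *composite* is the sum modulo 1 of $K$ details. Misperceiving a detail amounts to adding an independent uniform shift. So a hearer perceives a composite correctly with probability $g$, and otherwise perceives an independent uniform point. Given her perception of the details, another hearer perceives the same composite with probability $g^2$, and otherwise an independent uniform point.

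We use three more large integers, chosen in the order $M,J,N_2$. Put
$$\lambda=\frac{\rho\delta}{\rho\delta+\eta},$$
and fix $\tau$ with $\rho^2(1-\lambda)^2<\tau<\rho^2$.

#### 4.1.1 The witness

The witness says one word $w_1$ from $T\times\{1,\dots,M\}$, a vocabulary of size $N_1$. Its first coordinate is the report. Each type $m$ has its own *standard word*, also written $m$, with first coordinate $\psi(m)$. We take $M$ larger than the number of types, so some words are nonstandard. The witness intends the standard word of her type.

Her statement has one detail. Divide the circle into $J\ge2$ equal cells, and let $u$ be the number of the cell containing it.

#### 4.1.2 The bettor

Let $q_m$ be the probability, given the bettor's view, that speaker 3 hears the witness say $m$. When the bettor has herself heard $m$, write this number as $q(m,y_2)$.

She says two words, $w_2$ and $j$. The first vocabulary contains the finitely many *bets* $(m,q(m,y_2))$, a word *pass*, and enough unused words to bring its size to $N_2$. She intends $(m,q(m,y_2))$ if she heard a standard word $m$, and *pass* otherwise. The second vocabulary is $\{1,\dots,J\}$, and she intends $j=\hat u$.

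Her sentence tags the witness good when $j\le J\,a(w_2)$. The function $a$ is chosen in Section 4.2.1. Her statement carries two composites, $t_1$ and $t_2$.

#### 4.1.3 The settler

Speakers 3 and 4 each perceive their own version of the *evidence* $v=(\hat w_1,\hat u,\hat w_2,\hat\jmath)$. Its score is
$$
h(v)=\mathbf 1\{\hat\jmath=\hat u\}+
\begin{cases}
2q\,\mathbf 1\{\hat w_1=m\}-q^2&\text{if }\hat w_2=(m,q),\\
\tau&\text{if }\hat w_2=\textit{pass},\\
0&\text{otherwise.}
\end{cases}
$$
The settler must pay this score with a single bit, and must strictly prefer to do so. The next lemma, proved in Appendix A.2, arranges both.

**Lemma 1.** *For all large $M$, every $J\ge2$, and then all large $N_2$, there is a function $F(v,t_1,t_2)\in\{\pm1\}$ with the following properties. Here $F_n$ is its value on speaker $n$'s perceptions.*

1. *The average of $F$ over $(t_1,t_2)$ is a strictly increasing affine function of $h(v)$.*
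2. *There is $\mu_1>0$ such that, for $\{n,n'\}=\{3,4\}$ and every $W\ge3$,*
$$F_n\cdot\mathbb E[F_{n'}\mid\text{speaker }n\text{'s perceptions of items up to }2]\ge\mu_1.$$
3. *For every $v$ and $t_1$, the average of $F$ over $t_2$ is at most $g$ in absolute value.*

The settler says one bit $s_3$, intending $F_3$. It tags the bettor good when it is $+1$.

#### 4.1.4 Everyone else

Each item $n\ge3$ carries one composite and one further detail. Let $\xi_n$ and $e_n$ be the signs recording which half of the circle contains each. Two *claims* can be made about item $n$:
$$\varphi_+(n)=s_n\xi_n,\qquad \varphi_-(n)=e_n\xi_n.$$

Each speaker $n\ge4$ says two one-bit words, a verdict $c_n$ and a claim $s_n$. The verdict tags her predecessor good when it is $+1$. She first works out what her predecessor should have claimed:
$$D_4=F_4,\qquad D_n=\hat\varphi_{\hat c_{n-1}}(n-2)\quad(n\ge5).$$
She then intends
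$$c=\hat s_{n-1}D_n,\qquad s=\hat\varphi_c(n-1).\tag{1}$$

Apart from the factor $\xi$, the rule is this: *if the last claim checks out, approve and repeat it; otherwise disapprove and describe an incidental detail.*

The speaker will be rewarded for a claim that the next hearer can confirm. She perceives the word $s_{n-1}$ and the detail $e_{n-1}$ with equal accuracy, but only for the word does she have other evidence. If that evidence supports what she heard, repeating the word is safer. If it conflicts, describing the detail is safer. The factor $\xi$ weakens correlations along the chain, so that older items cannot overturn this comparison.

### 4.2 Analysis

We use two consequences of Bayes' rule.

**(B1)** Hearing a word from a vocabulary of size $N$ multiplies its odds by $1+\rho N/\eta$. Suppose the hearer's other information does not depend on whether that word slipped. Then its prior probability is at least $\delta/N$, so its posterior probability is at least $\lambda$. Any other word has posterior probability at most $1-\lambda$.

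**(B2)** If a bit $s$ has prior mean $b$ and is heard as $\hat s$, then
$$\hat s\,\mathbb E[s\mid\hat s]=\rho+\frac{(1-\rho^2)\,\hat s b}{1+\rho\hat s b}.\tag{2}$$
When $|b|\le\rho$, the last term is at most $|b|$ in absolute value.

#### 4.2.1 The witness: check

Before hearing the witness, the bettor gives the word $m$ probability $\sigma P(m\mid y_2)+\delta/N_1$. Because $\eta>0$, hearing it multiplies its odds by a finite factor. Thus $q(m,y_2)$ is a strictly increasing function of $P(m\mid y_2)$, and a bet determines that probability.

We may therefore define
$$a\big(m,q(m,y_2)\big)=a_0+a_1\log\frac{P(m\mid y_2)}{P(m)},$$
with $a_0$ and $a_1>0$ chosen to put all these values in $(1-\kappa,1)$. Set $a(\textit{pass})=1-\kappa$, and set $a=1$ on unused words.

Suppose for now that the values of $a$ are multiples of $1/J$. The spoken $j$ is uniform and independent of $(y_1,w_2)$, so the witness's reward is the expectation of $a(w_2)$. Up to a constant, this is $\sigma^2\rho$ times the expected value of $a$ at the bettor's intended response to the witness's intended word.

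For a witness of type $m$ who intends the standard word $m'$, that expected value is
$$a_0+a_1\sum_{y_2}P(y_2\mid m)\log\frac{P(y_2\mid m')}{P(y_2)}.$$
Different types give different distributions of $y_2$, so Gibbs' inequality makes $m'=m$ the unique maximizer. A nonstandard word yields $1-\kappa$, which is smaller.

These are finitely many strict inequalities. They survive rounding $a$ up to multiples of $1/J$ when $J$ is large, and we use the rounded function. Since $a\ge1-\kappa$, the witness is tagged good with at least that probability.

#### 4.2.2 The bettor: check

By Lemma 1(1), the bettor maximizes the expected score of the settler's evidence. Each of her words reaches the settler intact with probability $\sigma\rho$ and is otherwise uniform. The score is additive, so she chooses the two words separately.

The uniquely most likely value of the settler's $\hat u$ is her own, so that is her best second word.

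For the first word, an unused word scores 0, *pass* scores $\tau$, and the bet $(m,q)$ has expected score
$$2qq_m-q^2=q_m^2-(q-q_m)^2.$$
If she heard $m$, then $q_m\to\rho$ as $M\to\infty$, by (B1) and full support. If she did not, then $q_m\le\rho(1-\lambda)+\eta/N_1$. For large $M$, we thus have $q_m^2>\tau$ in the first case and $q_m^2<\tau$ in the second.

Her unique best word is therefore $(m,q_m)$ after hearing a standard word $m$, and *pass* otherwise. Again there are only finitely many comparisons.

#### 4.2.3 The settler: check

If the settler intends $s$, speaker 4's intended verdict has mean
$$\sigma\rho\,s\,\mathbb E[F_4\mid\text{the settler's view}].$$
By Lemma 1(2), $s=F_3$ is best, by a margin independent of the view.

#### 4.2.4 Everyone else: check

We proceed in three steps.

**Step 1: claims are nearly unpredictable.** Fix every random draw in the model except one speaker's error in perceiving one composite. We claim that the following have conditional mean at most $2g$ in absolute value:

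- $s_3$, leaving free speaker 3's error on $t_2$;
- $D_4$, leaving free speaker 4's error on $t_2$;
- $s_n$ for $n\ge4$, leaving free speaker $n$'s error on the composite of item $n-1$;
- $D_n$ for $n\ge5$, leaving free speaker $n$'s error on the composite of item $n-2$.

With probability $1-g$ the perceived composite is uniform. In that event the first two quantities have mean at most $g$ in absolute value, by Lemma 1(3). The last two have mean zero, since each is the perceived $\xi$ times a factor unaffected by the free error. This proves the claim.

The bound persists under conditioning on anything unaffected by the free error. The error used for $D_n$ affects no item before $n$ and none of speaker $n$'s other perceptions. The error used for $s_n$ also leaves $c_n$ unaffected.

**Step 2: a speaker expects the claim that she thinks is due.** Let $b_n$ be speaker $n$'s expectation of $s_{n-1}$, given her whole view except her hearing of that word. We show that there is $\mu_2>0$ such that
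$$b_nD_n\ge\mu_2,\qquad |b_n|\le\rho/2\qquad\text{for all }n\ge4.\tag{3}$$

For $n=4$, Lemma 1(2) gives $b_4D_4\ge\sigma\mu_1$, and Step 1 gives $|b_4|\le2g$.

Let $n\ge5$. Write $\mathcal P$ for speaker $n$'s perceptions of items up to $n-2$, however far back they reach. Within this step, $\hat s,\hat\xi,\hat e,\hat\varphi_\pm$ are her perceptions of item $n-2$. The corresponding perceptions of speaker $n-1$ are $\tilde s,\tilde\xi,\tilde e$. Let $(c,s)$ be the sentence that speaker $n-1$ intends, and put
$$B_\pm=\mathbb E[s\,\mathbf 1\{c=\pm1\}\mid\mathcal P].$$

By (1),
$$s\,\mathbf 1\{c=+1\}=\tfrac12\tilde\xi\,(\tilde s+D_{n-1}),\qquad s\,\mathbf 1\{c=-1\}=\tfrac12\tilde\xi\tilde e\,(1-\tilde sD_{n-1}).$$
The details of item $n-2$, and the perceptions of them, are independent of all the other variables involved. Hence
$$B_+=\tfrac12g^2\hat\xi\;\mathbb E[\tilde s+D_{n-1}\mid\mathcal P],\qquad B_-=\tfrac12g^2\rho^2\hat\xi\hat e\;\mathbb E[1-\tilde sD_{n-1}\mid\mathcal P].$$

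By Step 1, both $D_{n-1}$ and $c=\tilde sD_{n-1}$ have mean at most $2g$ in absolute value given $\mathcal P$. So does $s_{n-2}$, given all of $\mathcal P$ except $\hat s$. By (B2), $\mathbb E[\tilde s\mid\mathcal P]=\rho\,\mathbb E[s_{n-2}\mid\mathcal P]$ is then within $2g$ of $\rho^2\hat s$. It follows that
$$\big|B_\pm-\tfrac12g^2\rho^2\hat\varphi_\pm\big|\le2g^3.\tag{4}$$

Speaker $n$ also hears her predecessor's verdict as $\hat c$, with likelihood proportional to $1+\sigma\rho\hat cc$. The details of item $n-1$ are uninformative. Therefore
$$b_n=\sigma\,\frac{(1+\sigma\rho)B_{\hat c}+(1-\sigma\rho)B_{-\hat c}}{1+\sigma\rho\hat c\,\mathbb E[c\mid\mathcal P]}.$$

The denominator lies in $[3/4,5/4]$, because $2g\le1/4$. Since $D_n=\hat\varphi_{\hat c}$, inequality (4) shows that $D_n$ times the numerator is at least
$$g^2(\sigma\rho^3-4g)\ge\tfrac12g^2\sigma\rho^3.$$
The numerator is at most $g^2\rho^2+4g^3\le\frac32g^2$ in absolute value. Thus $b_nD_n\ge\frac25g^2\sigma^2\rho^3$ and $|b_n|\le2g^2\le\rho/2$. This proves (3).

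**Step 3: the right verdict goes with the safer claim.** Fix $n\ge4$, and let $c^*=\hat s_{n-1}D_n$ be the prescribed verdict. Define the speaker's confidence in what she heard as
$$C=\hat s_{n-1}\,\mathbb E[s_{n-1}\mid\text{her view}].$$
By (2) and (3),
$$C\ge\rho/2,\qquad c^*(C-\rho)\ge\tfrac12(1-\rho^2)\mu_2.\tag{5}$$

Let $A_\pm$ be her expectation of $\varphi_\pm(n-1)$ as speaker $n+1$ will perceive it. Then
$$A_+=g^2\rho\,C\,\hat\varphi_+(n-1),\qquad A_-=g^2\rho^2\,\hat\varphi_-(n-1).$$
Put $X=|A_{c^*}|$ and $Y=|A_{-c^*}|$. By (5), the sign of $A_{c^*}$ is the prescribed claim, and
$$X-Y\ge\tfrac12g^2\rho(1-\rho^2)\mu_2.\tag{6}$$

Let $\alpha=(1+\sigma\rho)/2$. If she intends $(c,s)$, the next intended verdict has mean $\sigma\rho$ times
$$s\,\big(\alpha A_c+(1-\alpha)A_{-c}\big).$$
Let $\omega$ be the sign of $A_+A_-$. The prescribed sentence gives this expression the value $\alpha X+\omega(1-\alpha)Y$. The other three sentences give its negative and $\pm\big((1-\alpha)X+\omega\alpha Y\big)$. They fall short by
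$$2\big(\alpha X+\omega(1-\alpha)Y\big),\qquad \sigma\rho\,(X-\omega Y),\qquad X+\omega Y.$$
Each shortfall is at least $\sigma\rho(X-Y)$. By (6), the loss of reward is bounded away from zero, independently of $n$, $W$ and the view.

Together with Sections 4.2.1–4.2.3, this proves uniform stability. The additional properties in Theorem 1 hold by construction. ∎

## 5 Back to the prisoner's dilemma

### 5.1 The model

We now place these chains in the population of Odouard and Price's Model 2.

1. In each round, each member of an infinite population is an actor with probability $1-p$ and an observer with probability $p$, where $0<p<1$.
2. Actors are paired at random. Cooperating costs $\gamma>0$ and gives the partner $\beta>\gamma$. An intended action is reversed with probability $\epsilon\in(0,\frac12)$.
3. Each actor is the witness of a chain whose event is her partner's action. The action is perceived like a one-bit word. Her report, good or bad, becomes the partner's tag.
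4. Each speaker is observed with probability $p$, without knowing it. Her observer's verdict then overwrites her tag. An unobserved observer keeps her old tag.
5. Payoffs are discounted by $k\in(0,1)$ per round.

We keep the original assumption that the tags actors bring to an interaction are legible without error to those who perceive it. Statements within a chain are known only by hearing.

An action *conforms* if it is cooperation with a good partner or defection against a bad one. Under stern judging, actors intend to conform, and witnesses report good exactly when they perceive conformity.

**Theorem 2.** *Let $\delta,\eta,\kappa\in(0,1)$ and $3\le W\le\infty$. Suppose that*
$$\frac{(1-p)^2k}{1-p(1-p)k}\,(1-2\epsilon)\,\sigma\rho\,\beta>\gamma.\tag{7}$$
*Then there are a language and a strategy, with stern judging, against which any strategy that deviates with positive probability, in action or speech, earns strictly less. When everyone follows it, the long-run frequency of defection is at most*
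$$2\epsilon+\tfrac12(\delta+\eta)+\kappa+\tfrac43p^2.$$

Our slips reverse a report with probability $\delta/2$. With that translation, (7) is Odouard and Price's inequality with one extra factor, $\rho$. This factor reflects the witness's imperfect sight of the action, and would be present even if her honesty were guaranteed.

In particular, whenever $k\beta>\gamma$, stable cooperation can be made nearly universal by taking the error rates, $\kappa$ and $p$ small and positive.

### 5.2 Analysis

#### 5.2.1 Stable: check

Let $y_n=+1$ when speaker $n$ perceives the action as conforming. These impressions are independently perturbed copies of a bit that equals $+1$ with probability $1-\epsilon$. They have full support, and the two values of $y_1$ have different types. They are also independent of the old tags and of the witness's own action, so those variables add no relevant information. Use the norm of Theorem 1 for the rule $\psi(y_1)=y_1$.

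Let $\Delta$ be the value of ending a round with a good rather than a bad tag. In the next round, a good tag gains an actor $(1-2\epsilon)\beta$. It persists only if she is an unobserved observer, and it has no effect on any tag that replaces it. So
$$\Delta=k\big[(1-p)(1-2\epsilon)\beta+p(1-p)\Delta\big],$$
which gives
$$\Delta=\frac{k(1-p)(1-2\epsilon)\beta}{1-p(1-p)k}>0.$$

A single deviation in speech loses at least $p\Delta\mu$, where $\mu$ is the margin from Theorem 1.

A single deviation in action lowers the chance of a good report by $(1-2\epsilon)\sigma\rho$. That report becomes the deviant's tag with probability $1-p$. The deviation saves at most $(1-2\epsilon)\gamma$ and does not affect her rewards as a witness. Its net cost is therefore at least
$$(1-2\epsilon)\big[(1-p)\sigma\rho\Delta-\gamma\big],$$
which is positive by (7).

With bounded, discounted payoffs, the loss from any alternative strategy is the expected discounted sum of its one-step losses. Every strategy that deviates with positive probability thus does strictly worse.

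#### 5.2.2 Cooperative: check

Tags are written in three ways.

- An unobserved actor, of mass $(1-p)^2$, is tagged bad with probability $\frac12[1-(1-2\epsilon)\sigma\rho]\le\epsilon+\frac12(\delta+\eta)$.
- An observed actor, of mass $p(1-p)$, is tagged bad with probability at most $\kappa$.
- An observed observer, of mass $p^2$, is tagged bad with probability at most 1.

The long-run share of bad tags is the weighted average of these probabilities. The masses sum to $1-p+p^2\ge\frac34$, so that share is at most $\epsilon+\frac12(\delta+\eta)+\kappa+\frac43p^2$. The frequency of defection exceeds it by at most $\epsilon$. ∎

## 6 Discussion

### 6.1 Two kinds of error

Errors of execution help stability by bringing every part of a strategy into use (Boyd, 1989; Odouard and Price, 2022). Proposition 1 shows that they cannot compensate for limited earshot. A slip changes what was said, but it leaves no doubt about what was said.

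Errors of hearing create that doubt. An older item then helps a speaker predict what her own observer will hear, even though the observer never perceives the older item. The factor $1-\rho^2$ in (6) measures this effect, and it vanishes when hearing is exact.

### 6.2 The strength of the equilibrium

Uniform stability makes the norm robust to sufficiently small private preferences over sentences, such as grudges or differences in effort. One bound on these preferences works at every depth.

The margin we prove is small, however, and we have not optimized it. Verdicts on observers are close to coin flips, with a slight bias in favor of conformity. This is why $p^2$ appears in the bound on defection.

### 6.3 What the assumptions leave out

The first three vocabularies, and the settler's rule, are tailored to the error rates and to the distribution of impressions. The theorem shows that limited, unreliable perception does not rule out self-policing gossip. It does not show that such a language would evolve. Uninformative equilibria remain, and we do not model collusion or the option of staying silent.

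### 6.4 Conclusions

Under the assumptions of Theorem 1, self-interested observers with an earshot of three can enforce every report that an incorruptible first observer could. Two questions remain open.

1. *An earshot of two.* With $W=1$, the witness's reward cannot depend on her impression, so no informative norm is stable. We have not settled $W=2$. In our construction, only speaker 4 uses a third item.
2. *Other kinds of noise.* We do not know whether the incidental details can be dispensed with, or whether the theorem extends to arbitrary patterns of confusion between words.

## Appendix A Proofs

### A.1 The separator does not survive mishearing

Put $z_j=x_0\cdots x_j$. For $j\ge1$, the separator makes $z_j$ the product of speaker $j$'s $j$ hearing signs and her slip sign. So the $z_j$ are independent, and $\mathbb Ez_j=m_j:=\sigma\rho^j$ for $j\ge1$.

Speaker $j+1$'s reward is strictly increasing in her intended bit times her expectation of $z_j$. Consider the views with $\hat x_0=-1$ and $\hat x_1=\dots=\hat x_j=+1$, at which the separator prescribes $-1$. Let $r_j=-\mathbb E[z_j\mid\hat x_0,\dots,\hat x_j]$ at these views. It suffices to find $j$ with $r_j<0$.

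Since $x_j=z_{j-1}z_j$, Bayes' rule gives
$$r_j=\frac{\rho r_{j-1}-m_j}{1-\rho r_{j-1}m_j}.$$
Let $\Pi_j=\prod_{i=1}^j(1-\rho r_{i-1}m_i)$. These products are at least $\prod_{i\ge1}(1-\rho^{i+1})>0$. The recursion becomes
$$\Pi_jr_j\rho^{-j}=\Pi_{j-1}r_{j-1}\rho^{-(j-1)}-\sigma\Pi_{j-1}.$$
The left side therefore tends to $-\infty$, so $r_j$ is eventually negative. ∎

### A.2 Bets can be settled

We prove Lemma 1. Let $\{n,n'\}=\{3,4\}$. All conditional probabilities are given speaker $n$'s perceptions of items up to 2, with or without $y_n$. Primes mark speaker $n'$'s perceptions.

Call a set $E$ of evidence *recognizable* if there is $\theta\in(0,1)$ such that, in all these cases,
$$P(v'\in E)>\theta\ \text{ when }v\in E,\qquad P(v'\in E)<\theta\ \text{ when }v\notin E.$$
These probabilities take finitely many values, so they stay a positive distance from $\theta$.

**Step 1: $h$ is a linear combination of indicators of recognizable sets.** Three kinds of set occur in $h$.

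*(a) The set $\{\hat\jmath=\hat u\}$.* The pair $(u,j)$ is independent of the impressions and of $(w_1,w_2)$. The difference $d=j-u$ modulo $J$ is zero with probability $\sigma\rho$, and otherwise uniform. Each hearer's perceived difference equals $d$ with probability $\rho^2$, and is otherwise uniform. By symmetry, her $\hat u$ adds no information about $d$.

Her posterior probability of $d=0$ thus takes two values, the larger when $\hat\jmath=\hat u$. The same holds for the probability that the other hearer perceives equality. So this set is recognizable.

*(b) The set $\{\hat w_2=w\}$, where $w$ is a bet or pass.* Let $\pi>0$ be the smallest probability of any value of $(y_1,\dots,y_4)$. Given $\hat w_1$, and $y_n$ if it is perceived, the bettor intends $w$ with probability at least $\pi(\eta/N_1)^2$. This bound does not depend on $N_2$.

If she does not intend $w$, it is heard with probability at most $1/N_2$. So as $N_2\to\infty$, someone who hears $w$ becomes certain that it was intended and spoken, and $P(\hat w_2'=w)\to\rho$. For someone who does not hear $w$, (B1) bounds this probability by $\rho(1-\lambda)+o(1)$. The set is recognizable for large $N_2$.

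*(c) The set $E=\{\hat w_2=w,\ \hat w_1=m\}$, where $w=(m,q)$.* As $N_2\to\infty$,
$$P(v'\in E)=\rho\,\mathbb E\Big[\mathbf 1\{w_2=w\}\big(\rho\,\mathbf 1\{w_1=m\}+\eta/N_1\big)\Big]+o(1).$$
Define the increasing function $H(x)=\rho(\rho x+\eta/N_1)$. If the hearer did not hear $w$, then by (B1) this probability is at most $H(1-\lambda)+o(1)$.

If she did hear $w$, it tends to $H(x)$, where $x$ is her probability that $w_1=m$ given that the bettor intended $w$. That intention means that the bettor heard $m$ and that $q(m,y_2)=q$.

Condition first only on this restriction on $y_2$, and on $y_n$ if it is perceived. The probability of $w_1=m$ then lies in $[\sigma\pi,\,1-\delta/2]$. Now add the bettor's hearing and the hearer's own, and put $L=1+\rho N_1/\eta$. The odds against $w_1=m$ are
$$\text{at most }\ \frac1{\sigma\pi L^2}\ \text{ if }\hat w_1=m,\qquad\text{at least }\ \frac{\delta}{2L}\ \text{ if }\hat w_1\ne m.$$

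For large $M$, the first bound is smaller than both the second bound and $\lambda$. Every value of $x$ with $\hat w_1=m$ then exceeds both $1-\lambda$ and every value with $\hat w_1\ne m$. So $E$ is recognizable once $N_2$ is large.

**Step 2: each recognizable set gives a test on which hearers expect to agree.** Write $h=\sum_l h_l\mathbf 1_{E_l}$, where $h_l\ne0$ and $E_l$ is recognizable with threshold $\theta_l$. Put $G=g^2<\frac12$.

For each $l$, divide the circle into arcs $I_0,I_+,I_-$ whose lengths satisfy
$$|I_0|=\zeta,\qquad (1-G)\big(|I_+|-|I_-|\big)=-G(2\theta_l-1).$$
This is possible for all small $\zeta>0$. Define
$$f_l(v,t_1)=\begin{cases}2\cdot\mathbf 1_{E_l}(v)-1&t_1\in I_0,\\ \pm1&t_1\in I_\pm.\end{cases}$$

Let $P_l=P(v'\in E_l)$. The other hearer perceives the same $t_1$ with probability $G$, and otherwise a uniform point. Hence
$$
\mathbb E[f_l(v',\hat t_1')]=(1-G)\zeta(2P_l-1)+
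\begin{cases}
2G(P_l-\theta_l)&\hat t_1\in I_0,\\
2G(1-\theta_l)&\hat t_1\in I_+,\\
-2G\theta_l&\hat t_1\in I_-.
\end{cases}
$$
In each case the last term has the sign of $f_l(v,\hat t_1)$ and is bounded away from zero. So for one sufficiently small $\zeta$ there is $\nu\in(0,1)$ with
$$f_l(v,\hat t_1)\;\mathbb E[f_l(v',\hat t_1')]\ge\nu\quad\text{for every }l\text{ and every view.}\tag{8}$$
The functions $-f_l$ and the constants $\pm1$ satisfy (8) as well.

**Step 3: the second composite selects a test.** For each $l$, let $F=\operatorname{sign}(h_l)f_l$ when $t_2$ lies in an arc of length $\chi|h_l|$, with these arcs disjoint. Divide the rest of the circle equally between $F=+1$ and $F=-1$. Choose $\chi>0$ so small that
$$S:=\chi\sum_l|h_l|\le G\nu/2.$$

The average of $F$ over $(t_1,t_2)$ is $2\chi\zeta h(v)$ plus a constant, which proves part (1).

For fixed $v$ and $t_1$, the two constant arcs cancel. The average over $t_2$ is therefore at most $S\le g$ in absolute value, which proves part (3).

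Finally, with probability $G$ the other hearer perceives the same $t_2$, and so uses the same test, to which (8) applies. Otherwise her $t_2$ is uniform, and her value of $F$ has mean at most $S$ in absolute value. Thus
$$F_n\,\mathbb E[F_{n'}]\ge G\nu-S\ge G\nu/2,$$
which proves part (2). ∎

## References

Bhaskar, V. (1998). Informational constraints and the overlapping generations model: Folk and anti-folk theorems. *Review of Economic Studies*, 65.

Bhaskar, V., Mailath, G. J., and Morris, S. (2013). A foundation for Markov equilibria in sequential games with finite social memory. *Review of Economic Studies*, 80.

Bhaskar, V. and Thomas, C. (2019). Community enforcement of trust with bounded memory. *Review of Economic Studies*, 86.

Boyd, R. (1989). Mistakes allow evolutionary stability in the repeated prisoner's dilemma game. *Journal of Theoretical Biology*, 136.

Brier, G. W. (1950). Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 78.

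Henrich, J. (2004). Cultural group selection, coevolutionary processes and large-scale cooperation. *Journal of Economic Behavior & Organization*, 53.

Hilbe, C., Schmid, L., Tkadlec, J., Chatterjee, K., and Nowak, M. A. (2018). Indirect reciprocity with private, noisy, and incomplete information. *PNAS*, 115.

Hurwicz, L. (2008). But who will guard the guardians? *American Economic Review*, 98.

Kandori, M. (1992). Social norms and community enforcement. *Review of Economic Studies*, 59.

Kawakatsu, M., Kessinger, T. A., and Plotkin, J. B. (2024). A mechanistic model of gossip, reputations, and cooperation. *PNAS*, 121.

Kong, Y. and Schoenebeck, G. (2019). An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM Transactions on Economics and Computation*, 7.

Levine, D. K. and Modica, S. (2016). Peer discipline and incentives within groups. *Journal of Economic Behavior & Organization*, 123.

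McLean, R., Obara, I., and Postlewaite, A. (2023). Uniformly strict equilibrium for repeated games with private monitoring and communication. arXiv:2311.12242.

Miller, N., Resnick, P., and Zeckhauser, R. (2005). Eliciting informative feedback: The peer-prediction method. *Management Science*, 51.

Nowak, M. A. and Sigmund, K. (1998). Evolution of indirect reciprocity by image scoring. *Nature*, 393.

Odouard, V. V. and Price, M. H. (2022). Tit for tattling: Cooperation, communication, and how each could stabilize the other. arXiv:2201.06792.

Ohtsuki, H. and Iwasa, Y. (2006). The leading eight: Social norms that can maintain cooperation by indirect reciprocity. *Journal of Theoretical Biology*, 239.

Pacheco, J. M., Santos, F. C., and Chalub, F. A. C. C. (2006). Stern-judging: A simple, successful norm which promotes cooperation under indirect reciprocity. *PLoS Computational Biology*, 2.

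Rahman, D. (2012). But who will monitor the monitor? *American Economic Review*, 102.

Strulovici, B. (2020). Can society function without ethical agents? An informational perspective. arXiv:2003.05441.
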